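# An Elementary Construction of a Convexifying Metric for a Function Whose Only Critical Point Is a Nondegenerate Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapcsák and Csendes stated that a $C^2$ function on the interior of a compact geodesic convex set, whose only critical point is a nondegenerate minimum, is strictly geodesic convex in a suitable Riemannian metric. We prove this in the sense that the Hessian becomes positive definite everywhere. If the function has a $C^2$ extension across the boundary without new critical points, the metric is given by a formula with two constants, and the proof consists of two short computations. A further elementary argument removes all assumptions about the boundary and allows finitely many nondegenerate minima. The new metric need not join every two points by a geodesic, and an example shows that this cannot be required.

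**Key words.** Global optimization, geodesic convexity, Riemannian metric, nondegenerate critical point.

**Mathematics Subject Classifications (2020).** 90C26, 53C20.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in A, \tag{1.1}$$

where $A$ is an open subset of a $C^2$ manifold $M$ and $f:A\to R$ is of class $C^2$. The critical points of $f$ do not depend on a Riemannian metric, but its convexity does. One may therefore try to make (1.1) convex by choosing the metric.

Rapcsák and Csendes (1993, Theorem 5.1) stated that this is possible if $A$ is the interior of a compact geodesic convex set and $f$ has a single critical point, nondegenerate and of index zero. They change coordinates in each of finitely many charts and prescribe there a diagonal metric with exponential entries. The agreement of these metrics on overlaps is not shown. The choice of uniform constants also needs control of $f$ up to the boundary, which the hypotheses do not provide. Boumal, Criscitiello and Rebjock (2026, footnote 6) likewise report difficulty in interpreting the proof.

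The closest complete result known to us is Theorem 3.3 of Boumal *et al.* (2026); see also Sontag (2026). It turns $f$ into a quadratic by a global diffeomorphism, using the Morse lemma, the Palais–Cerf theorem and the gradient flow. This gives even a flat metric, but $f$ must be $C^\infty$ with compact sublevel sets. Dimension one was studied by Udrişte (1994). Wang and Ye (2024) construct convexifying affine connections without compactness assumptions, but these need not come from a metric.

We keep from Rapcsák and Csendes the idea of an exponential weight with a large constant, and put $f$ itself in the exponent:

$$G=e^{2cf}g+2Ce^{-f}\,df^2. \tag{1.2}$$

Here $g$ is any metric. No normal form and no matching of charts is needed, and the critical point requires no separate treatment.

The second part fixes the meaning of the conclusion. The third part shows that (1.2) works on every compact set, which settles the situation presupposed by the original argument. The fourth part is longer, and its lemmas serve only to allow arbitrary behaviour of $f$ at the boundary. The full theorem, of which we know no earlier complete proof, is deduced in the fifth part.

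## 2. Geodesic Convexity and the Hessian

Manifolds are Hausdorff and second countable, and smooth means $C^\infty$. We write $df^2=df\otimes df$. For quadratic forms, $p<q$ means that $q-p$ is positive definite.

Three theorems of Whitney will be used (e.g. Hirsch, 1976): a $C^2$ manifold has a compatible smooth structure; a smooth manifold can be immersed in a Euclidean space; and smooth tensor fields are dense among $C^1$ ones in the strong $C^1$ topology. Recall also that a smooth vector field becomes complete after multiplication by a suitable positive function.

The Hessian of $f$ with respect to a $C^1$ metric $g$ is

$$(D_g^2f)_{ij}=f_{ij}-\sum_l\Gamma_{ij,l}(\nabla_gf)^l,\qquad \Gamma_{ij,l}=\tfrac12(\partial_ig_{jl}+\partial_jg_{il}-\partial_lg_{ij}), \tag{2.1}$$

where subscripts on $f$ denote partial derivatives. At a critical point it is independent of $g$, and it is positive definite exactly when the point is nondegenerate of index zero.

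DEFINITION 2.1. A metric $G$ *convexifies* $f$ on a set if $D_G^2f>0$ at every point of the set.

Along a geodesic $\gamma$ we have $(f\circ\gamma)''=D_G^2f(\gamma',\gamma')$. Thus $f$ is then strictly convex on every nonconstant geodesic arc in the set. This is the property that the proof of Rapcsák and Csendes sets out to establish. The geodesic convexity of the *set* $A$ in their hypothesis refers to the original metric, and in general it cannot be kept.

EXAMPLE 2.1. Let $A$ be the open disc of radius 4 about the origin, and take the classical function $f(x,y)=x^2+y^2(1+x)^3$ (cf. Calvert and Vamanamurthy, 1980). Its only critical point is the origin, with Hessian $2I$. In any convexifying metric, $f\ge0$ along every geodesic starting there. Since $f(-2,3)=-5$, no geodesic joins the origin to $(-2,3)$. For this obstruction, see also Vishnoi (2018, Section 5.4).

## 3. An Explicit Metric on Compact Sets

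The following observation goes back to Finsler (1937).

LEMMA 3.1. *Let $P$ and $Q\ge0$ be continuous functions on a compact space, with $P>0$ wherever $Q=0$. Then $P+cQ>0$ for all large $c$.*

*Proof.* The open sets $\{P+cQ>0\}$ increase with $c$ and cover the space. □

THEOREM 3.1. *Let $g$ be a $C^1$ metric on $A$, let $f\in C^2(A)$, and let $K\subset A$ be compact. Suppose that every critical point of $f$ in $K$ is nondegenerate of index zero. Then there is $c>0$ such that (1.2) convexifies $f$ on $K$ for all large $C$.*

*Proof.* 1. Put $\bar g=e^{2cf}g$. By (2.1),

$$H:=D^2_{\bar g}f=D_g^2f+c\,(|df|_g^2\,g-2\,df^2).$$

On the compact set of $g$-unit vectors $v$ over $K$ with $df(v)=0$, this reads

$$H(v,v)=D_g^2f(v,v)+c\,|df|_g^2 .$$

The first term is positive wherever $|df|_g=0$. By Lemma 3.1, we can fix $c>0$ so that $H(v,v)>0$ for all these $v$.

2. Put $G=\bar g+\omega(f)\,df^2$ with $\omega(t)=2Ce^{-t}$, and let $\nu=|df|_{\bar g}^2$. Passing from $\bar g$ to $G$ divides the gradient of $f$ by $1+\omega\nu$ and adds $(\omega f_{ij}+\frac12\omega'f_if_j)f_l$ to $\Gamma_{ij,l}$. Hence (2.1) gives

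$$(1+\omega\nu)\,D_G^2f=H+Ce^{-f}\nu\,df^2 .$$

The last term vanishes on a vector $v$ only if $df(v)=0$. For such a unit vector over $K$, Step 1 gives $H(v,v)>0$. Lemma 3.1, applied to all unit vectors over $K$, completes the proof. □

COROLLARY 3.1. *Let $A$ have compact closure in a Riemannian manifold $(M,g)$. Suppose that $f$ is $C^2$ near $\bar A$ and that its only critical point in $\bar A$ is nondegenerate of index zero. Then (1.2) convexifies $f$ on $A$ for suitable $c$ and $C$.*

REMARK 3.1. The conformal factor makes the level sets convex, and the second term corrects the remaining direction. Adding $df^2$ to a metric is a device that Gordon (1973) used to obtain completeness.

## 4. Expanding Metrics on the Level Sets

In this part, $f$ is a smooth function without critical points on a smooth manifold $N$, and $L_t=f^{-1}(t)$. Let $X$ be a smooth vector field with $Xf=1$. A *flow box* is a product chart $(u,t)$ in which $t=f$ and $X=\partial_t$. A family of quadratic forms on the levels is written $h=\sum h_{ij}(u,t)\,du_i\,du_j$ and is thereby regarded as a form on $N$. Its monotonicity in $t$ along an orbit does not depend on the flow box.

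DEFINITION 4.1. The pair $(X,h)$ is *expanding* if $h$ is smooth and the matrices $(h_{ij})$ and $(\partial_th_{ij})$ are positive definite.

The link between convexity and metrics that are monotone along a flow is familiar from contraction analysis (e.g. Wensing and Slotine, 2018).

REMARK 4.1. If the flow carries every level onto every other, transport a metric $h_0$ from one level and take $h=e^fh_0$. This applies to a function with compact sublevel sets and one critical point, once that point is deleted. The rest of this part is then unnecessary.

In general we transport forms along tubes of orbits and add them. The sum drops where a tube ends, and the first two lemmas serve to repair these drops. They adapt two known ideas: pushing defects to infinity in an open manifold (see Gromov, 1986), and correcting a metric by one square $dv^2$ at a time (Nash, 1954).

Call a set *bounded* if its closure is compact. For a compact subset $K$ of a manifold $L$, let $W(K)$ be the union of the unbounded components of $L\setminus K$. It decreases as $K$ grows. Fix $K$ and put $W=W(K)$.

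DEFINITION 4.2. A map $a:L\to L$ is *admissible* if there is a smooth family of diffeomorphisms $a_\tau$, $\tau\ge0$, with $a_0=\mathrm{id}$, such that

1. for $\tau$ in any bounded interval, the supports lie in one compact subset of $W$;
2. on each compact subset of $L$, $a_\tau=a$ for all large $\tau$.

Admissible maps are open embeddings equal to the identity off $W$. Their compositions are admissible.

LEMMA 4.1. *Given disjoint closed coordinate boxes in $W$ forming a locally finite family in $L$, there is an admissible map whose image misses all of them.*

*Proof.* Compact components of $L$ miss $W$ and may be discarded. Then $L\setminus W(K')$ is compact for every compact $K'$. Indeed, let $K''$ be a compact neighbourhood of $K'$. Each bounded component of $L\setminus K'$ has a limit point in $K'$, so it lies in $K''$ or is one of the finitely many components meeting $\partial K''$.

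Take a compact exhaustion $K=K_0\subset K_1\subset\cdots$. Suppose that the boxes have been moved into $W(K_j)$. All but finitely many already lie in $W(K_{j+1})$. Shrink each remaining box and slide it along a path in $W(K_j)$ into $W(K_{j+1})$, going around the other boxes or, in dimension one, pushing them ahead. This is an isotopy with compact support in $W(K_j)$.

Perform these isotopies successively during $j\le\tau\le j+1$, and let $a_\tau$ be the inverse of the resulting diffeomorphism. For $\tau\ge j$ we have $a_\tau=a_j$ on $K_j$, and $a_j(K_j)$ misses the original boxes. □

LEMMA 4.2. *If $p,q$ are smooth metrics on $L$ and $p<q$ off $W$, then $b^*p<a^*q$ on $L$ for some admissible $a,b$.*

*Proof.* 1. Take an immersion $(v_1,\dots,v_k):L\to R^k$. A partition of unity gives smooth $\gamma_i\ge0$, supported in $W\cap\{dv_i\ne0\}$, such that

$$p<q+\sum_{i=1}^k\gamma_i\,dv_i^2 .$$

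It suffices to treat one term. Applying that case with $q+\sum_{i<k}\gamma_i\,dv_i^2$ in place of $q$ gives an inequality of the same kind between $b^*p$ and $a^*q$, with $k-1$ terms, and we repeat. So let $p<q+\gamma\,dv^2$.

2. Let $Y$ be a complete positive multiple of $\nabla_qv$, with flow $\varphi$. Define a smooth $\beta\ge0$, with the same support as $\gamma$, by

$$1-\beta\,Yv=(1+\gamma|dv|_q^2)^{-1/2}.$$

The endomorphism $T=I-\beta\,Y\otimes dv$ fixes $\ker dv$ and multiplies $Y$ by this number. Thus $T^*(q+\gamma\,dv^2)=q$, and so $T^*p<q$.

3. Write $\beta=\sum\beta_\alpha$, where $\beta_\alpha\ge0$ is smooth and supported in a closed box $Q_\alpha\subset W$ having $v$ as its first coordinate, and the boxes are locally finite in $L$. Given $\varepsilon_\alpha>0$, choose smooth sawtooth functions $\sigma_\alpha$ on $v(Q_\alpha)$ with $|\sigma_\alpha|\le\varepsilon_\alpha$, with $\sigma_\alpha'\ge-1$, and with $\sigma_\alpha'=-1$ outside finitely many closed intervals $J$. Choose all their centres distinct, and then their lengths small. Since each box meets only finitely many others, the slabs $Q_\alpha\cap v^{-1}(J)$ can be made pairwise disjoint.

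Put

$$w=\sum\beta_\alpha\sigma_\alpha(v),\qquad \eta=\sum\sigma_\alpha(v)\,d\beta_\alpha,\qquad \theta(y)=\varphi_{w(y)}(y).$$

Then $D\theta=D\varphi_w\,(I+Y\otimes dw)$, which equals $D\varphi_w\,(T+Y\otimes\eta)$ off the slabs. By the choice of the $\varepsilon_\alpha$, both $|w|$ and $|\eta|$ can be kept below any given positive continuous function. We may therefore arrange that $\theta^*p<q$ off the slabs and that, everywhere,

$$1+Yw\ \ge\ 1-\beta\,Yv-\sum\varepsilon_\alpha|Y\beta_\alpha|\ >\ 0 .$$

4. The last estimate survives multiplication of the terms of $w$ by constants in $[0,1]$. Switching the terms on one after another thus gives a family of compactly supported local diffeomorphisms starting at the identity. They are coverings, one-sheeted by continuity, so $\theta$ is admissible. By Lemma 4.1, choose an admissible $a$ whose image misses the slabs, and put $b=\theta\circ a$. □

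We return to $N$. For compact $K\subset N$, let $W_t(K)$ be the union of the unbounded components of $L_t\setminus K$. The next lemma, a stability argument in the manner of Reeb, lets every tube end where Lemma 4.2 applies.

LEMMA 4.3. *Let $f$ be bounded, let $x\in N$, and let $K\subset N$ be compact. There are $r<f(x)<s$ and an open set $D\subset L_r$ meeting the orbit of $x$ with the following property. Every orbit from $D$ reaches all levels in $[r,s)$, and if it reaches level $s$, it does so in $W_s(K)$.*

*Proof.* Parametrize the orbit $x(t)$ of $x$ by $t=f$, and let $t^*<\infty$ be the right end of its interval of existence. Take a short interval $J=[t_0,t^*]$ with $t_0>f(x)$. Enlarging $K$ by the flow, we may assume that $K\cap f^{-1}(J)$ is a union of orbit segments running from level $t_0$ to level $t^*$. Then $x(t)\notin K$ for $t_0\le t<t^*$. Let $P_t$ be its component in $L_t\setminus K$.

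If some $P_s$ is unbounded, take this $s$, any $r$ slightly below $f(x)$, and a small neighbourhood $D$ of $x(r)$. Suppose now that all $P_t$ are bounded.

For $t\in J$, the flow carries any bounded component $P$ of $L_t\setminus K$ onto a component of $L_{t'}\setminus K$ for all $t'\in J$ near $t$. Indeed, the flow is defined on $\bar P$ for a short time, and $\bar P\setminus P$ stays in $K$. So the image of $P$ is connected, open and closed in $L_{t'}\setminus K$.

By connectedness of $[t_0,t^*)$, the flow carries $P_{t_0}$ onto every $P_t$. Take $s=t^*$, and take $D$ so small that it flows into $P_{t_0}$. An orbit from $D$ cannot reach $K\cap L_s$. If it reached a bounded component of $L_s\setminus K$, that component would flow back onto $P_t$ for $t$ near $s$. Then $x(t)$ would reach level $t^*$, a contradiction. □

PROPOSITION 4.1. *Every smooth function without critical points admits an expanding pair.*

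*Proof.* Replacing $f$ by $\arctan f$ only reparametrizes the orbits, so let $f$ be bounded. Choose $X$ with $Xf=1$ and a compact exhaustion $K_j$ of $N$.

1. *Summation.* For $x\in K_j$, apply Lemma 4.3 with $K=K_j$. On $D$ take a smooth, compactly supported, positive semidefinite form that is definite on the orbit of $x$. Transport it to the levels in $[r,s)$ and extend it by zero. It is definite on the levels near $x$, so finitely many such forms suffice for $K_j$.

We obtain forms $h_i$ with data $r_i,s_i$ and $j_i\to\infty$. In any flow box, $h_i$ is a smooth form in $u$ times the indicator function of $[r_i,s_i)$. Put

$$\hat h=\mu(f)\sum_i\varepsilon_ih_i,\qquad \mu(t)=1+\sum_{i:\,s_i\le t}2^{-i}.$$

Here the $\varepsilon_i>0$ decrease so fast that the series and all its $u$-derivatives converge absolutely and locally uniformly. On each level, $\hat h$ and its one-sided limits $\hat h^-$ and $\hat h^+=\hat h$ along the flow are smooth metrics.

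For each value $s$ among the $s_i$, let $W_s$ be the largest of the sets $W_s(K_{j_i})$ with $s_i=s$. Then $\hat h$ is nondecreasing along orbits, except where they cross some $W_s$. Since $\mu$ jumps at $s$, we have $\hat h^-<\hat h^+$ on $L_s\setminus W_s$.

2. *Repair.* The closed sets $\overline W_s$ are disjoint, and they are locally finite because $j_i\to\infty$. Choose disjoint, locally finite open neighbourhoods $U_s$ of them, each identified by the flow with an open subset of $L_s\times R$. For each $s$, Lemma 4.2 gives admissible maps $a,b$ of $L_s$ with

$$b^*\hat h^-<a^*\hat h^+. \tag{4.1}$$

Let the compact set $E_k\subset W_s$ contain the supports of $a_\tau,b_\tau$ for $\tau\le k$, $k=1,2,\dots$. Choose $\delta_k\downarrow0$ with $E_k\times[s-\delta_k,s+\delta_k]\subset U_s$. Choose a smooth function $\tau(t)\ge0$ of $t\ne s$ that tends to infinity as $t\to s$ and satisfies $\tau(t)\le k-1$ for $|t-s|\ge\delta_k$. On $U_s$ define

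$$\Psi(y,t)=\begin{cases}(b_{\tau(t)}(y),t),&t<s,\\ (a(y),s),&t=s,\\ (a_{\tau(t)}(y),t),&t>s,\end{cases}$$

and let $\Psi$ be the identity outside all the $U_s$.

On the complement of the sets $\overline W_s$, the map $\Psi$ is a diffeomorphism preserving $f$. Near a point of $\overline W_s$ it equals $(b(y),t)$ for $t<s$ and $(a(y),t)$ for $t\ge s$. Although it may be discontinuous there, $\Psi^*X=\partial_t$ on both sides. Hence $X'=\Psi^*X$ extends smoothly to $N$, and $X'f=1$.

Let $\tilde h=\Psi^*\hat h$, pulled back level by level. It is nondecreasing along the orbits of $X'$ away from the $\overline W_s$, and by (4.1) it jumps upwards across them. Thus it is nondecreasing along every orbit. In flow boxes of $X'$, its $u$-derivatives are measurable and locally bounded.

3. *Smoothing.* Let $\psi$ be the flow of a complete positive multiple of $X'$. Take a smooth, compactly supported $\chi\ge0$ of integral one, and put

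$$\bar h=\int\chi(\lambda)\,\psi_\lambda^*\tilde h\,d\lambda .$$

This form is definite on the levels and nondecreasing along orbits. In a flow box around the relevant orbit segment, $\psi_\lambda(u,t)=(u,t')$. Substituting $t'$ for $\lambda$ gives

$$\bar h(u,t)=\int\kappa(u,t,t')\,\tilde h(u,t')\,dt',$$

where $\kappa$ is smooth and compactly supported in $t'$. Differentiation under the integral shows that $\bar h$ is smooth. The pair $(X',e^f\bar h)$ is expanding. □

## 5. Convexity on the Whole Domain

THEOREM 5.1. *Let $A$ be an open subset of a $C^2$ manifold, and let $f\in C^2(A)$ have finitely many critical points, all nondegenerate of index zero. Then there is a Riemannian metric $G$ on $A$ with $D_G^2f>0$ everywhere. It can be chosen smooth in any given compatible smooth structure.*

*Proof.* 1. Fix such a structure, and let $N$ be the set of regular points of $f$. Choose a smooth vector field $V$ on $N$ with $Vf>0$. In each chart $(u,z)$ with $V=\partial_z$, replace $z$ by $f$. The new charts are $C^2$-compatible with the old ones, and their transition maps are locally of the smooth form $(u,f)\mapsto(\tilde u(u),f)$. They define a smooth structure on $N$ in which $f$ is smooth. Proposition 4.1 gives an expanding pair $(X,h)$, which is $C^1$ in the original structure.

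2. Choose a $C^1$ metric $g$ on $A$ that equals $h+df^2$ outside a compact neighbourhood $K$ of the critical points. Take $c$ from Theorem 3.1. Let $\phi$ be smooth and nondecreasing, with $\phi(t)=ct$ near $f(K)$ and with $\phi'$ compactly supported. Put

$$G=e^{2\phi(f)}g+2Ce^{-f}df^2. \tag{5.1}$$

Near $K$ this is (1.2), so it convexifies $f$ on $K$ for all large $C$.

3. In a flow box outside $K$,

$$G=e^{2\phi(t)}h+B(t)\,dt^2,\qquad B(t)=e^{2\phi(t)}+2Ce^{-t},$$

and (2.1) gives

$$2B\,D_G^2f=\partial_t(e^{2\phi}h)-B'\,dt^2 .$$

The first term is a positive definite form in $du$. Since $\phi'$ has compact support, $B'<0$ on all of $R$ for large $C$. Thus $D_G^2f>0$ on $A$.

4. By (2.1), this inequality is an open condition on $G$ in the strong $C^1$ topology. Hence $G$ can be replaced by a smooth metric. □

COROLLARY 5.1 (the theorem of Rapcsák and Csendes). *Let $A$ be the interior of a compact geodesic convex set, and let $f\in C^2(A)$ have exactly one critical point, nondegenerate and of index zero. Then $A$ carries a Riemannian metric in which $D^2f>0$. In particular, $f$ is strictly convex along every nonconstant geodesic arc of this metric.*

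REMARK 5.1. Suppose in addition that the sublevel sets of $f$ are compact. Then Remark 4.1 replaces Proposition 4.1, and Lemmas 4.1–4.3 are not used. In this case any two points of $A$ are also joined by a geodesic of the new metric. This follows from the theorem of Gordon (1974) that a connected Riemannian manifold carrying a proper positive convex function is geodesically connected.

## 6. Concluding Remarks

On a compact set containing no critical points other than nondegenerate minima, convexity is obtained from the single formula (1.2). Once its two constants are fixed, evaluating the metric requires only $g$, $f$ and $df$.

Without control at the boundary, nearly the same formula (5.1) applies, but the background metric must first be prepared as in the fourth part. That preparation is elementary but not explicit. In neither case do we assert that the metric is flat or complete. By Example 2.1, global optimality of the critical point needs a further hypothesis, such as that of Remark 5.1.
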